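# The radius of convergence of the accelerated successive orthogonal projections method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Martínez proved that the nonlinear block Kaczmarz method, accelerated by a line search with relaxation parameter \(\xi\in[0,2]\), converges in some ball around a regular zero. We determine how large this ball can be. Let the equations be partitioned into \(m\ge4\) normalized blocks, let the projections be unrelaxed, and let \(\alpha<1\) bound the norm of the linearized sweep. Under Martínez's hypothesis \(\|J(x)-J(x^*)\|\le K\|x-x^*\|^p\), the best radius \(\epsilon\) valid for all such systems satisfies
\[
K\epsilon^p\asymp(3-\xi-\alpha^2)\sqrt{(1-\alpha^2)/m},
\]
with constants depending only on \(p\). If the Jacobian is Hölder continuous everywhere and \(\alpha\) is fixed, the exact order of \(K\epsilon^p\) is \(m^{-(1-p)/2}\) for \(p<1\), and \(1/\ln m\) for \(p=1\). In each case the radius tends to zero as \(m\) grows, even when \(J(x^*)=I\).

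## 1. Introduction

Consider a system of nonlinear equations
\[
F(x)=0,\qquad F=(f_1,\dots,f_n)^T:D\subset\mathbb R^n\to\mathbb R^n,
\]
with a solution \(x^*\) at which the Jacobian matrix \(J\) is nonsingular. The method of successive orthogonal projections divides the equations into \(m\) blocks. In each sweep it projects the current point onto the linearization of one block after another. Since it needs only one block at a time, it is intended for very large systems.

Local convergence of these extensions of Kaczmarz's method was studied by McCormick [9] and Meyn [10], among others. Martínez [8] followed each sweep by a line search, which he credits to De Pierro in the linear case, and relaxed this step by a factor \(\xi\in[0,2]\). He proved that the method converges from some ball \(B(x^*,\epsilon)\), with asymptotic rate at most the norm \(\alpha\) of the linearized sweep. His theorem gives no value for \(\epsilon\).

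Much more is now known in the linear case. The line search was studied by Gearhart and Koshy [2], and extended by Rieger [13] and Hegland and Rieger [6]. Oswald [11] found that the rate of a sweep can deteriorate logarithmically with the dimension, and bounds for \(\alpha\) are given in [12,16]. Later nonlinear results use tangential cone conditions on the individual equations [3,15], convexity of the components [1], or random selection of the equations [17]. For Newton's method the optimal radius is classical and does not depend on \(n\) [14]. To our knowledge, the corresponding radius has not been determined for cyclic projections, with or without acceleration.

We answer this question by an explicit convergence theorem and matching examples. Put
\[
g=\sqrt{1-\alpha^2},\qquad \zeta=2-\xi+g^2 .
\]
For \(m\ge4\) normalized blocks without repeated equations, and unrelaxed projections, the best radius is as follows.

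| Hypothesis on \(J\) | Order of \(K\epsilon^p\) | Sharp uniformly in |
|---|---|---|
| \(p\)-Hölder at \(x^*\), as in [8] | \(\zeta g/\sqrt m\) | \(m,\alpha,\xi\) |
| \(p\)-Hölder, \(p<1\), and \(\lVert J(x^*)\rVert\le2\) | \(\zeta g/(1+g^pm^{(1-p)/2})\) | \(m,\alpha,\xi\) |
| Lipschitz, \(\alpha\) fixed | \(1/\ln m\) | \(m,\xi\) |

Under any of these hypotheses Newton's method converges when \(K\epsilon^p\) is a small multiple of \(g\). The dependence on \(m\) is therefore the price of linearizing the blocks at different points. We show that no extrapolation by affine combinations of iterates and end points of sweeps removes it. The factor \(\zeta\) is the price of the acceleration. It is harmless for \(\xi\le1\), but equals \(1-\alpha^2\) at the value \(\xi=2\) admitted in [8].

Two tools are borrowed. The convergence proof uses the dyadic argument of Rademacher and Menshov, and the Lipschitz example uses the Hilbert matrix. The same two tools give the logarithmic norm of triangular truncation [7], which underlies [11,12].

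Section 2 describes the method and gives an example in two variables. Section 3 contains the convergence theorem. In Section 4 we construct the large examples and deduce the table. Section 5 lists some consequences and remaining questions.

### Notation

- \(\|\cdot\|\) is the Euclidean norm or the associated operator norm.
- \(B(x,\epsilon)\) is an open ball.
- \(F_i\) is the \(i\)th block of \(F\), and similarly for other vectors and matrices partitioned by equations.
- \(c\) and \(C\) are positive constants which may change from line to line. They depend at most on \(p\) and on the number \(\delta\) introduced below.
- \(a\asymp b\) means \(cb\le a\le Cb\).

## 2. The method and its radius of convergence

### General hypotheses

Let \(D\) be open and convex, \(F\in C^1(D)\), \(F(x^*)=0\), and let \(A=J(x^*)\) be nonsingular. The components of \(F\) are partitioned, without repetition, into blocks \(F_1,\dots,F_m\), \(m\ge2\).

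Multiplying a block by an invertible matrix does not change the iterates defined below. We therefore assume that the system is *normalized*, that is,
\[
A_iA_i^T=I,\qquad i=1,\dots,m.
\]
Put \(M=\|A\|\ge1\). We consider two hypotheses on the normalized system:
\[
\|J(x)-J(x^*)\|\le K\|x-x^*\|^p\quad(x\in D),\qquad p>0,\tag{C}
\]
\[
\|J(x)-J(y)\|\le K\|x-y\|^p\quad(x,y\in D),\qquad 0<p\le1.\tag{H}
\]
Condition (C) is that of [8], and it follows from (H).

### Basic definitions

Let \(0<\delta\le1\) and \(w\in[\delta,2-\delta]^m\). The sweep from \(x_0=x\) is given, for \(i=1,\dots,m\), by
\[
B_i=J_i(x_{i-1}),\qquad u_i=-w_i(B_iB_i^T)^{-1}F_i(x_{i-1}),\qquad x_i=x_{i-1}+B_i^Tu_i.\tag{1}
\]
With \(d=x_m-x\), the next iterate is
\[
x^+=x_m+\xi(\lambda-1)d,\qquad \lambda=-\frac1{\|d\|^2}\sum_{i=1}^m\langle F_i(x),u_i\rangle .\tag{2}
\]
This is the point \(A_R(x,w,\xi)\) of [8]. For \(\xi=0\) we put \(x^+=x_m\) without computing \(\lambda\), and for \(x=x^*\) we put \(x^+=x^*\).

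The linearized sweep is
\[
T(w)=(I-w_mA_m^TA_m)\cdots(I-w_1A_1^TA_1).
\]
Throughout, \(\alpha\in[0,1)\) is an upper bound for \(\|T(w)\|\), and \(g,\zeta\) are as in Section 1. Note that \(g^2\le\zeta\le3\).

Fix \(\xi\), and take \(w_i=1\) for all \(i\). The *radius of convergence* of a class of systems with \(D=\mathbb R^n\) is the supremum of all \(\epsilon\) such that, for every system in the class and every \(x^0\in B(x^*,\epsilon)\), the sequence \(x^{k+1}=(x^k)^+\) is well defined and tends to \(x^*\).

### An example in two variables

The factor \(\zeta g\) already appears in the plane. Let
\[
a'=(g,-\alpha),\qquad a''=(0,1).\tag{3}
\]
The matrix with these rows has singular values \(\sqrt{1\pm\alpha}\), and its unrelaxed sweep has norm \(\alpha\). Fix a smooth odd function \(\vartheta\) which is \(0\) on \([0,1/4]\) and \(1\) on \([1/2,\infty)\). Consider
\[
f_1(y)=\langle a',y\rangle+\kappa g\,\vartheta(y_1),\qquad f_2(y)=y_2,\qquad x^*=0.
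\]
Condition (C), and (H) if \(p\le1\), hold with \(K=C|\kappa|g\).

Start at \(x=(1,0)\) with \(w_1=w_2=1\). For \(\kappa\ne-1\) we find \(d=-g^2(1+\kappa)x\) and \(\lambda=g^{-2}\). Hence
\[
x^+=\bigl[1-(1+\kappa)(g^2+\xi\alpha^2)\bigr]x .
\]
If \(\xi\ge1\), take \(\kappa=2/(g^2+\xi\alpha^2)-1\). Then
\[
0<\kappa\le2-g^2-\xi\alpha^2\le\zeta,
\]
and, since \(F\) is odd, the iterates alternate between \(x\) and \(-x\). If \(\xi<1\), then \(\zeta>1\), and we take \(\kappa=-1\), which makes \(x\) a second zero.

In both cases convergence to \(x^*\) fails at distance \(1\), with
\[
K=C\zeta g.\tag{4}
\]
Appending equations \(y_i=0\) gives the same example for every \(m\ge2\).

## 3. A convergence theorem with an explicit radius

We take \(x^*=0\) and suppose that \(D\) contains the closed ball of radius \(2r\), where \(r=\|x\|>0\). Define
\[
\phi(m)=\begin{cases}m^{(1-p)/2},&p<1,\\ \ln m,&p=1,\end{cases}
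\qquad
\Phi=\begin{cases}\sqrt m&\text{under (C)},\\ 1+(Mg)^p\phi(m)&\text{under (H)},\end{cases}
\]
and put
\[
\tau=Kr^p\Phi/g .
\]
We call \(\tau\) *small* if it is below a suitable constant depending only on \(p\) and \(\delta\).

### Some auxiliary quantities

Let
\[
N(y)=F(y)-Ay,\qquad E(y)=J(y)-A,\qquad R(y)=J(y)y-F(y)=E(y)y-N(y).
\]
Then \(\|N(y)\|\le K\|y\|^{1+p}\). Put \(v_i=x_i-x_{i-1}\) and \(\gamma_i=2/w_i-1\in[\delta/2,2/\delta]\). By (1),
\[
\langle x_{i-1},v_i\rangle=\langle F_i(x_{i-1})+R_i(x_{i-1}),u_i\rangle=-\|v_i\|^2/w_i+\langle R_i(x_{i-1}),u_i\rangle .
\]
Consequently,
\[
\|x_i\|^2+\gamma_i\|v_i\|^2=\|x_{i-1}\|^2+2\langle R_i(x_{i-1}),u_i\rangle .\tag{5}
\]

**Lemma 1.** *We have \(M\le C/g\) and \(\|A^{-1}\|\le C/g\).*

**Proof.** We use the standard matrix form of a linear sweep (see [12,16]). Let \(L\) be the strictly lower block triangular part of \(AA^T\). Put \(X=\operatorname{diag}(w_i^{-1}I)+L\) and \(\Gamma=\operatorname{diag}(\gamma_iI)\). Since \(X+X^T=AA^T+\Gamma\), we have \(\|X\|\ge M^2/2\) and \(\|X^{-1}\|\le4/\delta\).

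For the linear system with matrix \(A\), the sweep from \(y\) has multipliers \(u=-X^{-1}Ay\). By (5),
\[
g^2\|y\|^2\le\|y\|^2-\|T(w)y\|^2=\langle\Gamma u,u\rangle\le(2/\delta)\|X^{-1}Ay\|^2 .
\]
Thus \(\|A^{-1}X\|\le C/g\). The assertions follow from \(\|X\|\le M\|A^{-1}X\|\) and \(\|A^{-1}\|\le\|A^{-1}X\|\,\|X^{-1}\|\). ∎

The Newton iterate from \(y\) is \(J(y)^{-1}R(y)\). Its norm is at most \(\frac23\|y\|\) whenever
\[
\|A^{-1}\|\,\|E\|\le1/4\quad\text{on the segment }[0,y].\tag{6}
\]
By Lemma 1, Newton's method therefore converges from \(B(x^*,\epsilon)\) if \(K\epsilon^p\le cg\).

In (5), each block of the remainder is evaluated at a different point. The next two lemmas measure the effect of this.

**Lemma 2.** *Let \(0<p\le1\), \(l\le m\), and \(h_0,\dots,h_{l-1}\in\mathbb R^n\). Let \(\omega_1,\dots,\omega_{l-1}\ge0\) have sum at most \(V^2\), and suppose that*
\[
\|h_{j'}-h_j\|\le H(\omega_{j+1}+\dots+\omega_{j'})^{p/2},\qquad 0\le j<j'<l .
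\]
*If \(\Pi_i\) extracts the \(i\)th block, then*
\[
\Bigl(\sum_{i=1}^l\|\Pi_ih_{i-1}\|^2\Bigr)^{1/2}\le\|h_0\|+CHV^p\phi(m).
\]

**Proof.** Write \(j(\ell)=2^\ell\lfloor j/2^\ell\rfloor\). For \(j<l\),
\[
h_j=h_0+\sum_{0\le\ell<\lceil\log_2m\rceil}\bigl(h_{j(\ell)}-h_{j(\ell+1)}\bigr).
\]
For fixed \(\ell\), each nonzero difference has the form \(h_{a+2^\ell}-h_a\), where \(a\) is a multiple of \(2^{\ell+1}\) and \(a+2^\ell<l\). The corresponding intervals are disjoint, and there are at most \(m2^{-\ell}\) of them. The blocks are also disjoint. Hence, by Hölder's inequality,
\[
\sum_{j<l}\bigl\|\Pi_{j+1}(h_{j(\ell)}-h_{j(\ell+1)})\bigr\|^2
\le\sum_a\|h_{a+2^\ell}-h_a\|^2
\le H^2V^{2p}(m2^{-\ell})^{1-p}.
\]
Take square roots and sum over \(\ell\). ∎

**Lemma 3.** *Let \(l,\omega_j,V\) be as in Lemma 2. Let \(y_j,z_j\), \(0\le j<l\), have norms at most \(2r\), and suppose that*
\[
\max\{\|y_{j'}-y_j\|,\|z_{j'}-z_j\|\}\le2M(\omega_{j+1}+\dots+\omega_{j'})^{1/2},\qquad j<j'.
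\]
*Then*
\[
\Bigl(\sum_{i=1}^l\|N_i(y_{i-1})\|^2\Bigr)^{1/2}+\Bigl(\sum_{i=1}^l\|E_i(y_{i-1})z_{i-1}\|^2\Bigr)^{1/2}\le C\tau(gr+V).
\]

**Proof.** Under (C), the left side is at most \(2\sqrt m\,K(2r)^{1+p}=C\tau gr\).

Under (H), we have \(\|E\|\le K(2r)^p\) on the ball of radius \(2r\). Every distance \(t\) in this ball satisfies \(t\le(4r)^{1-p}t^p\). Therefore
\[
\|N(y')-N(y)\|\le4Kr\|y'-y\|^p,
\]
\[
\|E(y')z'-E(y)z\|\le2Kr\|y'-y\|^p+4Kr\|z'-z\|^p .
\]
Apply Lemma 2 to \(h_j=N(y_j)\) and to \(h_j=E(y_j)z_j\), with \(H=CKrM^p\). Since \(t^p\le1+t\), the resulting bound is
\[
CKr^{1+p}\bigl[1+(MV/r)^p\phi(m)\bigr]\le CKr^{1+p}\,\Phi\,\Bigl(1+\frac V{gr}\Bigr)=C\tau(gr+V).\qquad∎
\]

**Lemma 4.** *If \(\tau\) is small, the sweep (1) is well defined, \(\|x_i\|\le2r\), \(\|v_i\|\ge\frac12\|u_i\|\), and*
\[
\|x_{j'}-x_j\|\le2M\Bigl(\sum_{j<i\le j'}\|u_i\|^2\Bigr)^{1/2},\qquad0\le j<j'\le m.\tag{7}
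\]

**Proof.** Put \(U_l^2=\sum_{i\le l}\|u_i\|^2\). We prove the assertions for indices up to \(l\), together with \(U_l^2\le32r^2/\delta\), by induction on \(l\). The case \(l=0\) is trivial.

Suppose they hold for \(l-1\). Then \(\|E(x_{l-1})\|\le2^p\tau\le1/2\). Thus the singular values of \(B_l\) are at least \(1/2\), the point \(x_l\) is defined, and \(\|v_l\|\ge\frac12\|u_l\|\).

Use Lemma 3 with \(y_j=z_j=x_j\) and \(\omega_j=\|u_j\|^2\), and sum (5). This gives
\[
\|x_l\|^2+\frac\delta8U_l^2\le r^2+C\tau rU_l\le2r^2+\frac\delta{16}U_l^2
\]
for small \(\tau\). The bounds on \(x_l\) and \(U_l\) follow.

Now let \(e\) be a unit vector, and use Lemma 3 with \(z_j=re\). We obtain
\[
\Bigl(\sum_{i\le l}\|B_ie\|^2\Bigr)^{1/2}\le M+C\tau\le2M .
\]
Since \(\langle e,x_{j'}-x_j\rangle=\sum_{j<i\le j'}\langle B_ie,u_i\rangle\), the Cauchy–Schwarz inequality gives (7) for \(j'\le l\). ∎

We next compare the nonlinear sweep with a linear sweep run backwards from its end point.

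**Lemma 5.** *Let \(\Delta=r^2-\|x_m\|^2\). If \(\tau\) is small, then*
\[
\Delta\ge g^2r^2/3,\qquad\|d\|^2\ge g^2\Delta/12,
\]
*and*
\[
\lambda\|d\|^2=\tfrac12(\Delta+\|d\|^2)+\eta,\qquad|\eta|\le C\tau\Delta.\tag{8}
\]

**Proof.** Define
\[
z_m=x_m,\qquad b_i=-w_iA_iz_i,\qquad z_{i-1}=z_i+A_i^Tb_i,\qquad i=m,\dots,1 .
\]
Then \(z_0=T(w)^Tx_m\) and \(\|z_i\|\le\|x_m\|\le2r\). Put
\[
S^2=\sum_i\gamma_i\|v_i\|^2,\qquad Y^2=\sum_i\gamma_i\|b_i\|^2,\qquad W^2=g^2r^2+\sum_i(\|u_i\|^2+\|b_i\|^2).
\]
The linear case of (5) gives
\[
Y^2=\|x_m\|^2-\|z_0\|^2\ge g^2\|x_m\|^2.\tag{9}
\]

Take \(\omega_j=\|u_j\|^2+\|b_{j+1}\|^2\). By (7), Lemma 3 applies with first sequence \(x_j\), and with second sequence \(x_j\), \(z_{j+1}\), or the constant \(x\). In each case its bound is at most \(C\tau W\). In particular, summing (5) gives
\[
|S^2-\Delta|\le C\tau W^2.\tag{10}
\]

Using \(A_iz_i=-b_i/w_i\) and \(F_i(x_{i-1})=-B_iB_i^Tu_i/w_i\), we have
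\[
\begin{aligned}
\langle z_i,x_i\rangle-\langle z_{i-1},x_{i-1}\rangle
&=\langle B_iz_i,u_i\rangle-\langle b_i,A_ix_{i-1}\rangle\\
&=w_i^{-1}\langle b_i,(B_iB_i^T-I)u_i\rangle+\langle E_i(x_{i-1})z_i,u_i\rangle+\langle b_i,N_i(x_{i-1})\rangle .
\end{aligned}
\]
Here \(\|B_iB_i^T-I\|\le C\tau\). Summation yields \(\|x_m\|^2\le\langle z_0,x\rangle+C\tau W^2\). By (9), \(2\langle z_0,x\rangle\le\|x_m\|^2-Y^2+r^2\). Therefore
\[
Y^2\le\Delta+C\tau W^2.\tag{11}
\]

Write \(\Delta_+=\max\{\Delta,0\}\). By (9), \(g^2r^2\le Y^2+\Delta_+\). Together with (10) and (11), this gives
\[
W^2\le Y^2+\Delta_++(8/\delta)(S^2+Y^2)\le C\Delta_++C\tau W^2 .
\]
Since \(W>0\), for small \(\tau\) we conclude that
\[
\Delta>0,\qquad W^2\le C\Delta.\tag{12}
\]
It follows that \(g^2r^2\le Y^2+\Delta\le3\Delta\). Also \(\Delta\le2r\|d\|\), so that \(\|d\|^2\ge\Delta^2/(4r^2)\ge g^2\Delta/12\).

Finally,
\[
\tfrac12(\Delta+\|d\|^2)=-\langle x,d\rangle=-\sum_i\langle B_ix,u_i\rangle .
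\]
Hence \(\eta=\sum_i\langle E_i(x_{i-1})x-N_i(x),u_i\rangle\). Lemma 3 and the bound \(\|N(x)\|\le\tau gr\) give \(|\eta|\le C\tau W^2\le C\tau\Delta\). ∎

We can now give the explicit form of the theorem in [8].

**Theorem 1.** *Assume the general hypotheses, with (C) or (H) and the corresponding \(\Phi\). There is \(c=c(p,\delta)>0\) with the following property. Suppose that \(B(x^*,2\epsilon)\subset D\) and*
\[
K\epsilon^p\le c\,\zeta g/\Phi .
\]
*If \(w\in[\delta,2-\delta]^m\) and \(\|T(w)\|\le\alpha\), then \(x^+\) is defined for all \(x\in B(x^*,\epsilon)\), and*
\[
\|x^+-x^*\|^2\le(1-g^2/6)\|x-x^*\|^2 .
\]
*In particular, the iteration converges to \(x^*\) from this ball. This remains true if the parameters vary from step to step, with \(w^k\) as above and \(\xi^k\in[0,\xi]\).*

**Proof.** We have \(\tau\le c\zeta\le3c\). Choose \(c\) so that Lemma 5 applies and \(|\eta|\le\zeta\Delta/100\).

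Put \(t=\lambda-1\). By (8),
\[
t\|d\|^2=\tfrac12(\Delta-\|d\|^2)+\eta=-\langle x_m,d\rangle+\eta .
\]
Since \(x^+=x_m+\xi td\), it follows that
\[
\|x^+\|^2-\|x_m\|^2=2\xi t\eta-\xi(2-\xi)t^2\|d\|^2.\tag{13}
\]

If \(\|d\|^2\ge\Delta/4\), then \(|t|\le2\), and (13) is at most \(8|\eta|\le\Delta/2\).

If \(\|d\|^2<\Delta/4\), then \(\Delta/4\le t\|d\|^2\le\Delta\), so that \(0<t\le12/g^2\) by Lemma 5. In this case (13) is at most
\[
\xi t\Delta\Bigl(\frac\zeta{50}-\frac{2-\xi}4\Bigr)\le\frac{\xi tg^2\Delta}{50}\le\frac\Delta2 .
\]

Thus \(\|x^+\|^2\le r^2-\Delta/2\le(1-g^2/6)r^2\). The last assertion holds because \(\zeta\) decreases with \(\xi\). ∎

## 4. Examples and the optimal radius

In this section \(w_i=1\), \(x^*=0\), and each block is a single equation. Let \(n=m\ge4\) and \(q=\lfloor m/4\rfloor\). The last \(m-4q\) equations are \(y_i=0\) and play no role.

The other variables form two halves. While the sweep reduces the error in one half, we tilt the hyperplanes slightly toward the other half. The intended corrections in different planes are orthogonal, but the displacements caused by the tilts are parallel. A tilt of order \(g/\sqrt q\) can then undo all the progress of the sweep.

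### The prescribed sweep

Each half consists of \(q\) coordinate planes. In each plane we take the two linear equations with normals \(a',a''\) from (3), in this order. The planes are treated consecutively, beginning with the first half. This defines a normalized matrix \(A\), with rows \(a_i\), for which
\[
\|T\|=\alpha,\qquad\|A\|\le\sqrt2,\qquad\|A^{-1}\|\le\sqrt2/g .
\]
In one plane, the two projections give
\[
(1,0)\longmapsto(\alpha^2,\alpha g)\longmapsto(\alpha^2,0),\tag{14}
\]
with steps of lengths \(g\) and \(\alpha g\).

Call the first equation of each plane *active* if \(\alpha^2\le1/2\), and the second otherwise. The active step in (14) has length \(h\ge g/\sqrt2\). Only the active equations will be perturbed.

Let \(e_1\) be the unit vector with component \((1,0)/\sqrt q\) in every plane of the first half, and zero elsewhere. Define \(e_2\) in the same way for the second half. Put
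\[
\hat x=e_1+\alpha^2e_2,\qquad\mu_0=\max\{\alpha^2,1/8\},\qquad\mu\in[\mu_0,1],\qquad s=\mu-\alpha^2\in[0,g^2].
\]
For equations in the first half write \(\nu=1\) and \(e'=e_2\). For those in the second half write \(\nu=\mu\) and \(e'=e_1\).

We prescribe points \(x_0=\hat x,x_1,\dots,x_m\) as follows. When a plane is treated, its component follows (14), multiplied by \(\nu/\sqrt q\). During the active step we also add \((s/q)e'\). After the first half the point is \(\alpha^2e_1+\mu e_2\), and at the end it is
\[
x_m=\mu e_1+\mu\alpha^2e_2=\mu\hat x.\tag{15}
\]
An active step has the form
\[
x_i-x_{i-1}=-h_i(a_i-t_ie'),\qquad h_i=\frac{\nu h}{\sqrt q},\qquad t_i=\frac s{qh_i}\le\frac{12s}{g\sqrt q}.\tag{16}
\]
We call its initial point \(x_{i-1}\) a *center*.

**Lemma 6.** *For all \(i\), \(\|x_i\|\le\sqrt2\) and \(\langle e_1+e_2,x_i\rangle\ge1/8\). Centers of different active steps are at least \(g/(16\sqrt q)\) apart. If \(\alpha^2>1/2\), they are also at least this far from \(\hat x\).*

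**Proof.** Each half of \(x_i\) has norm at most \(1\), which gives the first bound.

Suppose that \(\alpha^2>1/2\). Then \(\langle e_1,x_i\rangle\ge\alpha^2\) and \(\langle e_2,x_i\rangle\ge0\). A center has a nonzero second coordinate only in the plane being treated, and that coordinate is at least \(\mu\alpha g/\sqrt q\). All second coordinates of \(\hat x\) vanish. The assertions follow.

Suppose that \(\alpha^2\le1/2\). Within each half of the sweep, \(\langle e_1+e_2,x_i\rangle\) changes by equal amounts at the active steps and is unchanged at the others. Its values at the beginning, middle and end are \(1+\alpha^2\), \(\alpha^2+\mu\) and \(\mu(1+\alpha^2)\). All are at least \(1/8\).

Two centers in the same half differ by at least \(\mu g^2/\sqrt q\) in the plane of the earlier one. The first centers of the two halves are at least \(g^2\) apart. For any other pair, there is a half in which one center has the same component in all planes, while the other has two components differing by at least \(\mu g^2/\sqrt q\). Every distance is therefore at least \(\mu g^2/\sqrt{2q}\ge g/(16\sqrt q)\). ∎

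### Systems which follow this sweep

Put \(\rho=g/(40\sqrt q)\). The closed balls of radius \(\rho\) about the centers are disjoint, and lie in
\[
\Omega=\{y:\|y\|\le2,\ \langle e_1+e_2,y\rangle\ge1/16\}.
\]
For each active \(i\), let \(\psi_i\) be a smooth function such that
\[
\psi_i=t_i\ \text{ on }B(x_{i-1},\rho/2),\qquad\psi_i(y)=0\ \text{ if }\langle e_1+e_2,y\rangle\le1/32.\tag{17}
\]
Define \(G_i=0\) for inactive \(i\), and
\[
G_i(y)=\psi_i(y)\langle e',y-x_i\rangle\quad(i\text{ active}),\qquad F(y)=Ay-G(y)+G(-y).\tag{18}
\]
Then \(F\) is smooth and odd, and \(F(y)=Ay\) for \(\|y\|\le1/46\).

For active \(i\) we have \(\langle a_i,x_i\rangle=0\), so that
\[
f_i(y)=\langle a_i-t_ie',\,y-x_i\rangle\qquad\text{on }B(x_{i-1},\rho/2).\tag{19}
\]
By (16), the projection step takes \(x_{i-1}\) to \(x_i\), with \(u_i=-h_i\). The inactive equations are linear and follow (14). Thus the prescribed points are exactly the sweep of \(F\) from \(\hat x\).

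Let \(P(\mu)=-\sum_if_i(\hat x)u_i\) be the numerator of \(\lambda\). For the first equation of a plane, \(u_i=-\nu g/\sqrt q\), while \(\langle a_i,\hat x\rangle\) equals \(g/\sqrt q\) in the first half and \(\alpha^2g/\sqrt q\) in the second. For the second equation of a plane, \(\langle a_i,\hat x\rangle=0\). Hence
\[
P(\mu)=g^2(1+\alpha^2\mu)-\sum_{i\text{ active}}h_iG_i(\hat x).\tag{20}
\]

**Lemma 7.** *Fix \(\xi\in[0,2]\). Suppose that the functions \(\psi_i\) are chosen, for each \(\mu\), so that:*

*(a) \(P\) is continuous on \([\mu_0,1]\) and \(P(1)>0\);*

*(b) \(P(\mu_0)=g^2(1+\alpha^4)\) if \(\alpha^2\ge1/8\), and \(P(\mu_0)\le5/4\) otherwise;*

*(c) if \(\zeta<1\), then \(P(\alpha^2+\zeta g^2)\ge g^2(1+\alpha^4)\).*

*Then there is \(\mu\), with \(s\le\zeta g^2\), for which the iterates from \(\hat x\) remain at \(\hat x\) if \(\xi=0\), and alternate between \(\hat x\) and \(-\hat x\) if \(\xi>0\).*

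**Proof.** For \(\xi=0\), take \(\mu=1\) in (15).

Let \(\xi>0\). For \(\mu<1\), (2) and (15) give \(\hat x^+=(1-\Lambda(\mu))\hat x\), where
\[
\Lambda(\mu)=(1-\xi)(1-\mu)+\frac{\xi P(\mu)}{(1-\mu)(1+\alpha^4)} .
\]
Since \(F\) is odd, so is the iteration map. It therefore suffices to solve \(\Lambda(\mu)=2\).

If \(\alpha^2\ge1/8\), then \(\Lambda(\mu_0)=g^2+\xi\alpha^2<2\). Otherwise
\[
\Lambda(\mu_0)\le\tfrac78+\xi\bigl(\tfrac{10}7-\tfrac78\bigr)<2 .
\]
By (a), \(\Lambda(\mu)\to\infty\) as \(\mu\to1\), so a solution exists. If \(\zeta\ge1\), it satisfies \(s\le g^2\le\zeta g^2\).

If \(\zeta<1\), then \(\xi>1\). The number \(\mu_1=\alpha^2+\zeta g^2\) lies in \([\mu_0,1)\), because \(\mu_1\ge\alpha^2+g^4\ge3/4\). By (c),
\[
\Lambda(\mu_1)\ge-g^2+\frac\xi{1-\zeta}\ge-g^2+\xi+\zeta=2 .
\]
So there is a solution in \([\mu_0,\mu_1]\). ∎

We now make two choices of the \(\psi_i\). Fix a smooth function \(\chi:[0,\infty)\to[0,1]\) which is \(1\) on \([0,1/2]\) and \(0\) on \([1,\infty)\). Put
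\[
\chi_i(y)=\chi(\|y-x_{i-1}\|/\rho).
\]
Its first and second derivatives have norms at most \(C/\rho\) and \(C/\rho^2\), independently of the dimension. On its support,
\[
|\langle e',y-x_i\rangle|\le\rho+s/q\le41\rho.\tag{21}
\]

**Lemma 8.** *For every \(m\ge4\), \(\alpha\in[0,1)\) and \(\xi\in[0,2]\), there is a system (18) for which the iterates from \(\hat x\) are periodic and do not tend to \(0\). It satisfies (C), for every \(p>0\), with*
\[
K=C\zeta g/\sqrt m,
\]
*and it satisfies (H), for every \(0<p\le1\), with*
\[
K=C\zeta(g/\sqrt m)^{1-p}.
\]

**Proof.** Take \(\psi_i=t_i\chi_i\). By Lemma 6, \(G(\hat x)=0\) if \(\alpha^2>1/2\). Otherwise \(\hat x\) is the first center, and the only contribution to the sum in (20) comes from \(G_1(\hat x)=-t_1s/q\). In these two cases, respectively,
\[
P(\mu)=g^2(1+\alpha^2\mu)\qquad\text{and}\qquad P(\mu)=g^2(1+\alpha^2\mu)+s^2/q^2 .
\]
Conditions (a)–(c) hold. Choose \(\mu\) by Lemma 7. By (16),
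\[
t:=\max_it_i\le12\zeta g/\sqrt q .
\]

The functions \(G_i(y)\) and \(G_i(-y)\) have mutually disjoint supports. By (21) and the product rule, \(\|E\|\le Ct\) everywhere, and \(E\) has Lipschitz constant at most \(Ct/\rho\). Since \(E=0\) on \(B(0,1/46)\), condition (C) holds with \(K=Ct\). For \(p\le1\),
\[
\|E(y)-E(y')\|\le Ct\min\{1,\|y-y'\|/\rho\}\le Ct\rho^{-p}\|y-y'\|^p .
\]
Substituting the bound for \(t\) and the value of \(\rho\) completes the proof. ∎

For \(p=1\) the last constant does not decrease with \(m\). In this case we spread each tilt over all the scales between \(q^{-1/2}\) and \(1\).

**Lemma 9.** *There is an absolute constant \(m_0\) such that, for every \(m\ge m_0\) and \(\xi\in[0,2]\), some system (18) has the following properties. Its Jacobian satisfies \(J(0)=I\) and*
\[
\|J(y)-I\|\le\frac C{\ln m},\qquad\|J(y)-J(y')\|\le\frac C{\ln m}\|y-y'\|
\]
*for all \(y,y'\). The iterates from the unit vector \(\hat x\) are periodic and do not tend to \(0\).*

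**Proof.** Take \(\alpha=0\). Then \(A=I\), \(g=h=1\), \(s=\mu\), and \(t_i=s/(\nu\sqrt q)\).

Fix one half, and let \(y_1,\dots,y_q\) be the first coordinates in its planes. If \(i\) is the active equation of its \(j\)th plane, define
\[
\tilde\psi_i(y)=\frac{2s}{\nu L_j}\sum_{l\ne j}\frac1{l-j}\Bigl(\frac{y_l}\nu-\frac1{2\sqrt q}\Bigr),\qquad L_j=\sum_{l\ne j}\frac1{|l-j|}\ge\ln q,
\]
where \(l\) runs from \(1\) to \(q\). At the center \(x_{i-1}\) we have \(y_l=0\) for \(l<j\), and \(y_l=\nu/\sqrt q\) for \(l>j\). The sum defining \(\tilde\psi_i\) then equals \(L_j/(2\sqrt q)\), and so
\[
\tilde\psi_i(x_{i-1})=t_i.\tag{22}
\]

Hilbert's inequality [4, Ch. VIII–IX; 5] states that the matrix with zero diagonal and off-diagonal entries \(1/(l-j)\) has norm at most \(\pi\). Since \(\nu\ge1/8\), both the linear part and the constant term of the affine map \(\tilde\psi=(\tilde\psi_i)\) have norm at most \(C/\ln q\).

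Put \(\tilde G_i(y)=\tilde\psi_i(y)\langle e',y-x_i\rangle\). For the equations of one half,
\[
\tilde G(y)=\langle e',y\rangle\tilde\psi(y)-Z\tilde\psi(y),
\]
where \(Z=\operatorname{diag}(\langle e',x_i\rangle)\) has norm at most \(1\). Hence \(\tilde G\) and its first two derivatives have norms at most \(C/\ln q\) for \(\|y\|\le3\).

Choose a cutoff \(\theta\) which is \(1\) on \(\Omega\), and is \(0\) when \(\|y\|\ge3\) or \(\langle e_1+e_2,y\rangle\le1/32\). We may take it to be a product of fixed smooth functions of \(\|y\|^2\) and of \(\langle e_1+e_2,y\rangle\). Its first two derivatives are then bounded independently of \(m\). Set
\[
\psi_i=\theta\tilde\psi_i+\chi_i(t_i-\tilde\psi_i).
\]
This satisfies (17), and
\[
G_i=\theta\tilde G_i+\chi_i\,(t_i-\tilde\psi_i)\,\langle e',y-x_i\rangle .
\]

The second terms have disjoint supports. On such a support, (22) shows that the affine function \(t_i-\tilde\psi_i\) is bounded by \(C\rho/\ln q\), and its gradient by \(C/\ln q\). By (21) and the product rule, these terms and their first two derivatives are bounded by \(C/\ln q\).

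Thus \(G\) and its first two derivatives are bounded by \(C/\ln q\) everywhere, uniformly in \(\mu\). This proves the estimates for \(J\).

The function \(P\) is continuous in \(\mu\). Since \(\sum h_i^2\le2\), formula (20) gives \(|P-1|\le C/\ln q\le1/4\) for large \(m\). So (a) and (b) hold, while (c) is void because \(\zeta=3-\xi\ge1\). Lemma 7 completes the proof. ∎

We now obtain the main result.

**Theorem 2.** *Let \(m\ge4\), \(\alpha\in[0,1)\), \(\xi\in[0,2]\), \(K>0\), and \(w_i=1\) for all \(i\). Consider the systems on \(\mathbb R^n\), with \(n\) arbitrary, which satisfy the general hypotheses with \(m\) blocks and \(\|T\|\le\alpha\).*

*(i) For \(p>0\), the radius of convergence \(\epsilon\) of the systems satisfying (C) obeys*
\[
K\epsilon^p\asymp\frac{\zeta g}{\sqrt m}=(3-\xi-\alpha^2)\sqrt{\frac{1-\alpha^2}m}.
\]

*(ii) For \(0<p<1\), the radius of the systems satisfying (H) and \(\|J(x^*)\|\le2\) obeys*
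\[
K\epsilon^p\asymp\frac{\zeta g}{1+g^pm^{(1-p)/2}} .
\]
*Without the restriction on \(\|J(x^*)\|\),*
\[
c\,\zeta g\,m^{-(1-p)/2}\le K\epsilon^p\le C\zeta g^{1-p}m^{-(1-p)/2}.
\]

*(iii) For \(p=1\), the radius of the systems satisfying (H) obeys*
\[
\frac{c\,\zeta g}{\ln m}\le K\epsilon\le C\min\Bigl\{\zeta g,\frac1{\ln m}\Bigr\}.
\]

*The constants depend only on \(p\). The upper bounds already hold for \(C^\infty\) systems with one equation per block.*

**Proof.** The lower bounds follow from Theorem 1 with \(\delta=1\). When \(M\) is unrestricted under (H), Lemma 1 gives \(\Phi\le C\phi(m)\).

For the upper bounds, suppose that an example satisfies the required hypothesis with constant \(K_0\), and that convergence fails from a point of norm at most \(\sqrt2\). Put \(\beta=(K_0/K)^{1/p}\). The system \(\beta F(y/\beta)\) has the same Jacobian at \(0\) and has constant \(K\). Its iterates are those of \(F\) multiplied by \(\beta\). Therefore \(K\epsilon^p\le2^{p/2}K_0\).

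Part (i) now follows from Lemma 8. For (ii), Lemma 8 and example (4) give
\[
K\epsilon^p\le C\zeta\min\{g,(g/\sqrt m)^{1-p}\}\le\frac{C\zeta g}{1+g^pm^{(1-p)/2}} .
\]
For (iii), use (4) and Lemma 9. The system of Lemma 9 has \(T=0\), so it belongs to the class for every \(\alpha\). For \(m<m_0\), example (4) alone suffices. ∎

**Remark 1.** For \(\xi=0\), the starting point of each example is a fixed point of the sweep. Any method whose new iterate is an affine combination of earlier iterates and the end points of their sweeps either stays there or is undefined. The upper bounds of Theorem 2 with \(\xi=0\) therefore hold for all such methods. These include every other rule for \(\lambda\), Anderson acceleration, and the affine searches of [6,13].

**Remark 2.** For \(\xi=0\), the failure in Lemmas 8 and 9 occurs on an open set. By (19), each step is an orthogonal projection onto a fixed hyperplane as long as the point stays within \(\rho/2\) of the prescribed one. Hence the sweep maps \(B(\hat x,\rho/2)\) into itself.

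On the other hand, for large \(m\) the systems of both lemmas satisfy (6) everywhere. Newton's method then converges to their unique zero from every point of \(\mathbb R^n\).

**Remark 3.** The second evaluation of \(F\) in (2) can be avoided by using
\[
\hat\lambda=\tfrac12+\frac{S^2}{2\|d\|^2},
\]
with \(S\) as in Lemma 5. For \(w_i=1\) this is the formula of [13]. Both theorems remain true with \(\hat\lambda\).

Indeed, (8) then holds with \(\eta=(S^2-\Delta)/2\), by (10) and (12). In the example of Section 2, \(\hat\lambda=\lambda\). In the construction of this section,
\[
S^2=(1+\mu^2)(1-\alpha^4)+2s^2/q,
\]
and the numerator \(\hat\lambda\|d\|^2\) equals
\[
1+\mu^2-\mu(1+\alpha^4)+s^2/q=g^2(1+\alpha^4)+s(s-g^4)+s^2/q .
\]
This function satisfies (a)–(c), since \(\zeta g^2\ge g^4\).

## 5. Conclusions

The local theorem of [8] cannot be made uniform in the number of blocks. Under its own smoothness hypothesis, the best guaranteed radius decreases like \(m^{-1/(2p)}\). Hölder continuity of the Jacobian reduces the loss, and Lipschitz continuity reduces it to a logarithm, but it does not disappear. Ill-conditioning is not the cause, since the examples with \(\alpha=0\) have \(J(x^*)=I\).

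In cases (i) and (ii) of Theorem 2, the line search with \(\xi\le1\) preserves the order of the worst-case radius, and no affine extrapolation improves it. At \(\xi=2\), the quantity \(K\epsilon^p\) loses a further factor \(1-\alpha^2\). Thus the values of \(\xi\), which share one bound on the asymptotic rate, differ in how much nonlinearity they tolerate.

Some questions remain. Under (H), our bounds do not match uniformly in \(\alpha\) when \(p=1\), or when \(\|J(x^*)\|\) is unrestricted. The examples also use unrelaxed projections in a prescribed order. We have not determined how much of Newton's radius can be recovered by strong underrelaxation or by reordering the equations.
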